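# A Short Proof of the Qi–Wu–Zhou Local Convergence Theorem for Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Wu and Zhou used the minimum function and the Fischer–Burmeister function to write the optimality conditions of a semi-infinite program with $C^2$ data as a system of equations. At a solution satisfying strict complementarity, two linear independence conditions and a second-order condition, they proved that the system is CD-regular and that the generalized Newton method converges locally superlinearly, or quadratically for $C^3$ data. We give a short, self-contained proof under the same hypotheses. A single Lagrangian in the decision variable and the attainers reduces the regularity statement to one inner product, for both NCP functions at once. No semismoothness theory is needed.

**Key words:** Semi-infinite programming, Lagrangian, CD-regularity, Newton's method

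## 1. Introduction

Let $f:\Re^n\to\Re$, $g:\Re^n\times\Re^m\to\Re$ and $c:\Re^m\to\Re^q$ be of class $C^2$, and let $V=\{v\in\Re^m: c(v)\leqslant 0\}$ be nonempty and compact. These data define the semi-infinite programming (SIP) problem

$$\min\{f(x):\ g(x,v)\leqslant 0\ \text{ for all } v\in V\}. \tag{1}$$

Its first-order conditions involve finitely many points $v^1,\dots,v^p$ at which the constraint is active, called **attainers**. Each attainer has a multiplier $u_i$ for the constraint $g\leqslant 0$ and a multiplier vector $w^i\in\Re^q$ for the constraints defining $V$.

Qi, Wu and Zhou [10] fixed $p$ and expressed these conditions as a square system $H(z)=0$. Their main result [10, Theorems 2 and 3] concerns a solution satisfying the assumptions (A1)–(A5) recalled in Section 3. It states that $H$ is CD-regular there and that the generalized Newton method is locally superlinearly convergent. Their proof computes a $4\times4$ block generalized Jacobian and eliminates among four groups of kernel equations, once for each of two NCP functions. It then applies the semismooth Newton theorem of Qi and Sun [9].

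We shorten this by treating $x$ and all the attainers as one variable. The stationarity equations of the two levels then form the gradient of a single Lagrangian. The three-term expression in (A5) is the Hessian form of that Lagrangian, and the subspace in (A5) is the orthogonal complement of the active gradients. The block matrices, the elimination and the second case all become unnecessary. Since $H$ is $C^1$ near the solution, the convergence rates follow from the fundamental theorem of calculus.

The tools are classical, and our contribution is to reduce the theorem of [10] to them. The inner product argument is the usual one for KKT matrices in finite programming; see [3] and [8, Lemma 16.1]. Superlinearly convergent SIP methods based on related finite problems go back at least to Hettich and van Honstede [5]. The closest later works are the smoothing method of [7] and the papers of Stein and Tezel [11, 12]. The observation that such systems are nonsmooth at a solution only if strict complementarity fails is the starting point of [11, 12]. Those papers treat that harder case, for convex lower level problems and under different second-order hypotheses.

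Section 2 introduces the Lagrangian. Section 3 proves the main result of [10] as Theorems 1 and 2. The remainder is supplementary: Theorem 3 gives an exact regularity criterion under strict complementarity, Section 4 treats the damped methods near a regular solution, and Section 5 has two examples on the hypotheses.

We write $H'(z)$ for the Jacobian and $\partial H(z)$ for Clarke's generalized Jacobian [1], that is, the convex hull of the limits of Jacobians at points tending to $z$. A locally Lipschitz map $H$ is **CD-regular** at $z$ if $\partial H(z)$ contains no singular matrix. By definition, $\partial H(z)=\{H'(z)\}$ on any open set where $H$ is $C^1$.

## 2. A Lagrangian Reformulation

Let $\phi$ be either of the NCP functions

$$\phi_{min}(a,b)=\min\{a,b\},\qquad \phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b.$$

Each vanishes exactly when $a\geqslant0$, $b\geqslant0$ and $ab=0$. Put $P=\{1,\dots,p\}$, $Q=\{1,\dots,q\}$ and $z=(x,u,v,w)$, where $v=(v^1,\dots,v^p)$ and $w=(w^1,\dots,w^p)$. The map studied in [10] is

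$$H(z)=\begin{pmatrix}
\nabla f(x)+\sum_{i\in P}u_i\nabla_xg(x,v^i)\\[2pt]
\big(\phi(u_i,-g(x,v^i))\big)_{i\in P}\\[2pt]
\big(u_i\nabla_vg(x,v^i)-\sum_{j\in Q}w^i_j\nabla c_j(v^i)\big)_{i\in P}\\[2pt]
\big(\phi(w^i_j,-c_j(v^i))\big)_{i\in P,\,j\in Q}
\end{pmatrix}. \tag{2}$$

It is denoted by $H_1$ for $\phi_{min}$ and by $H_2$ for $\phi_{FB}$. Both maps are locally Lipschitz, and they have the same zeros.

Set $y=(x,v^1,\dots,v^p)$, and index the constraints and their multipliers by $S=P\cup(P\times Q)$:

$$h_i(y)=g(x,v^i),\quad \lambda_i=u_i,\qquad h_{ij}(y)=-c_j(v^i),\quad \lambda_{ij}=w^i_j.$$

Define

$$\mathcal L(y,\lambda)=f(x)+\sum_{s\in S}\lambda_sh_s(y).$$

The first and third blocks of (2) are $\nabla_x\mathcal L$ and $(\nabla_{v^i}\mathcal L)_{i\in P}$. So, after reordering variables and equations, $z=(y,\lambda)$ and

$$H(z)=\begin{pmatrix}\nabla_y\mathcal L(y,\lambda)\\[2pt] \big(\phi(\lambda_s,\pm h_s(y))\big)_{s\in S}\end{pmatrix}. \tag{3}$$

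The sign is minus for $s\in P$ and plus otherwise. It will play no role in the proof.

## 3. Regularity and Superlinear Convergence

Let $z^*=(x,u,v,w)$ be a zero of $H$. We omit the stars on its components. Put

$$I(v^i)=\{j\in Q:c_j(v^i)=0\},\qquad L(x,u_i,v^i,w^i)=u_ig(x,v^i)-\sum_{j\in Q}w^i_jc_j(v^i),$$

and let $F(x,u,v)$ be the first block of (2). Let $G$ be the space of vectors $\eta=(d,\xi_1,\dots,\xi_p)\in\Re^{n+mp}$ such that

$$d^T\nabla_xg(x,v^i)+\xi_i^T\nabla_vg(x,v^i)=0\quad(i\in P),\qquad \xi_i^T\nabla c_j(v^i)=0\quad(i\in P,\ j\in I(v^i)).$$

The hypotheses of [10] are the following.

**(A1).** $u_i>0$ for every $i\in P$.

**(A2).** The family $(\nabla_xg(x,v^i))_{i\in P}$ is linearly independent.

**(A3).** For every $i\in P$, the family $(\nabla c_j(v^i))_{j\in I(v^i)}$ is linearly independent.

**(A4).** $w^i_j-c_j(v^i)\neq0$ for every $(i,j)\in P\times Q$.

**(A5).** Every nonzero $(d,\xi_1,\dots,\xi_p)\in G$ satisfies

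$$d^T\nabla_xF(x,u,v)d+2\sum_{i\in P}u_id^T\nabla^2_{xv}g(x,v^i)\xi_i+\sum_{i\in P}\xi_i^T\nabla^2_{vv}L(x,u_i,v^i,w^i)\xi_i>0.$$

THEOREM 1. *Let $H=H_1$ or $H_2$, and let $z^*$ be a zero of $H$ satisfying (A1)–(A5). Then $H$ is $C^1$ near $z^*$ and $H'(z^*)$ is nonsingular. In particular, $H$ is CD-regular at $z^*$. If $f,g,c$ are $C^3$, then $H$ is $C^2$ near $z^*$.*

*Proof.* Let $M=\nabla^2_{yy}\mathcal L$ and $A=\{s\in S:h_s=0\}$, with everything evaluated at $z^*$. By (A1) and complementarity, $P\subseteq A$. Hence

$$G=\{\eta:\ \nabla h_s^T\eta=0\ \text{ for } s\in A\}.$$

Since $\mathcal L=f(x)+\sum_iL(x,u_i,v^i,w^i)$, the expression in (A5) is $\eta^TM\eta$.

By (A1) and (A4), each argument of $\phi$ in (3) has the form $(t,0)$ if $s\in A$ and $(0,t)$ if $s\notin A$, with $t>0$. Both NCP functions are $C^\infty$ near these points, with gradient $(0,\pm1)$ at $(t,0)$ and $(\pm1,0)$ at $(0,t)$. This proves the smoothness assertions. It also shows that $H'(z^*)(\eta,\mu)=0$ is equivalent to

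$$M\eta+\sum_{s\in A}\mu_s\nabla h_s=0,\qquad \eta\in G,\qquad \mu_s=0\ \ (s\notin A). \tag{4}$$

Take the inner product of the first equation with $\eta$. The sum drops out because $\eta\in G$. Thus $\eta^TM\eta=0$, and $\eta=0$ by (A5).

The $x$-part of that equation now reads $\sum_{i\in P}\mu_i\nabla_xg(x,v^i)=0$, so every $\mu_i$ vanishes by (A2). Its $v^i$-part then reads $\sum_{j\in I(v^i)}\mu_{ij}\nabla c_j(v^i)=0$, so the remaining components of $\mu$ vanish by (A3). $\square$

The generalized Newton method is

$$z^{k+1}=z^k-W_k^{-1}H(z^k),\qquad W_k\in\partial H(z^k). \tag{5}$$

THEOREM 2. *Let $H=H_1$ or $H_2$, and let $z^*$ be a zero of $H$ satisfying (A1)–(A5). For every $z^0$ sufficiently close to $z^*$, the iteration (5) is well defined and converges Q-superlinearly to $z^*$. If $f,g,c$ are $C^3$, it converges Q-quadratically.*

*Proof.* By Theorem 1, on some ball about $z^*$ the map $H$ is $C^1$, $\partial H(z)=\{H'(z)\}$, and $H'(z)^{-1}$ exists and is bounded. For $z=z^*+e$ in this ball, the next iterate $z^+$ satisfies

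$$z^+-z^*=H'(z)^{-1}\int_0^1\big[H'(z)-H'(z^*+te)\big]e\,dt=o(\|e\|). \tag{6}$$

On a smaller ball, each step therefore at least halves the error. The iterates stay in that ball and converge, and (6) gives the superlinear rate. For $C^3$ data, $H'$ is Lipschitz near $z^*$, so the expression in (6) is $O(\|e\|^2)$. $\square$

This completes the proof of the main result of [10].

The system (4) also shows how far (A5) can be relaxed. Consider the weaker requirement that the same quadratic form be nondegenerate on $G$.

**(A5′).** If $\eta\in G$ and $M\eta\in G^\perp$, then $\eta=0$.

The classical nonsingularity criterion for bordered matrices (see [4]) takes the following form here.

THEOREM 3. *Let $H=H_1$ or $H_2$, and let $z^*$ be a zero of $H$ satisfying (A1) and (A4). Then $H$ is CD-regular at $z^*$ if and only if (A2), (A3) and (A5′) hold. In that case all conclusions of Theorems 1 and 2 hold.*

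*Proof.* The smoothness of $H$ and the description (4) of the kernel used only (A1) and (A4). Note that $G^\perp$ is spanned by the $\nabla h_s$, $s\in A$. Thus (4) and (A5′) give $\eta=0$, and under (A2) and (A3) the two proofs above continue unchanged.

Conversely, if (A5′) fails, some nonzero $\eta\in G$ has $M\eta$ in that span, and so extends to a solution of (4). If (A3) fails, a linear dependence gives a nonzero solution with $\eta=0$ and all $\mu_i=0$. If (A2) fails, take a nontrivial relation $\sum_i\mu_i\nabla_xg(x,v^i)=0$, and set $\eta=0$ and $\mu_{ij}=\mu_iw^i_j/u_i$. Then $\mu_{ij}=0$ for $j\notin I(v^i)$. The $v^i$-part of $\sum_s\mu_s\nabla h_s$ is $\mu_i/u_i$ times the $i$th entry of the third block of (2), so it vanishes. Again (4) has a nonzero solution. $\square$

## 4. The Damped Methods

Let $\theta=\frac12\|H_2\|^2$, which is $C^1$ because $\phi_{FB}^2$ is. Fix $\sigma,\rho\in(0,1)$, $\kappa>0$ and $a>2$. At an iterate $z$, with $W\in\partial H_2(z)$, the two damped methods of [10] choose a direction $d$ as follows.

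ALGORITHM 1. Stop if $H_2(z)=0$. Otherwise solve $Wd=-H_2(z)$. Use $d=-\nabla\theta(z)$ instead if there is no solution or if $\nabla\theta(z)^Td>-\kappa\|d\|^a$.

ALGORITHM 2. Stop if $W^TH_2(z)=0$. Otherwise solve $(W^TW+\beta I)d=-W^TH_2(z)$, where $\beta=\min\{\theta(z),\|\nabla\theta(z)\|\}$.

Both then move to $z+\alpha d$, where $\alpha$ is the largest of $1,\rho,\rho^2,\dots$ satisfying

$$\theta(z+\alpha d)-\theta(z)\leqslant\sigma\alpha\nabla\theta(z)^Td. \tag{7}$$

The standard unit step argument (cf. [2, 6]) transfers the rates of Theorem 2 to these methods.

THEOREM 4. *Let $\sigma<\frac12$, and let $z^*$ be a zero of $H_2$ satisfying (A1)–(A4) and either (A5) or (A5′). If $z^*$ is an accumulation point of an infinite sequence generated by Algorithm 1 or 2, then the sequence converges to $z^*$ Q-superlinearly. If $f,g,c$ are $C^3$, it converges Q-quadratically.*

*Proof.* Let $z=z^*+e$ with $e\ne0$ small, so that $W=H_2'(z)$. Put $d_N=-W^{-1}H_2(z)=O(\|e\|)$. Since $H_2'(z^*)$ is nonsingular, $\theta(z)$ lies between two fixed positive multiples of $\|e\|^2$. Hence

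$$\nabla\theta(z)^Td_N=-2\theta(z)\leqslant-\kappa\|d_N\|^a,$$

and Algorithm 1 takes $d=d_N$. Algorithm 2 takes

$$d=d_N-\beta(W^TW+\beta I)^{-1}d_N=d_N+O(\|e\|^3).$$

In both cases, (6) shows that $z+d-z^*$ is $o(\|e\|)$, and $O(\|e\|^2)$ for $C^3$ data. Therefore

$$\theta(z+d)-\theta(z)-\sigma\nabla\theta(z)^Td=-(1-2\sigma)\theta(z)+o(\|e\|^2)<0.$$

So on a small ball about $z^*$, the step $\alpha=1$ is accepted and at least halves the error. The sequence enters this ball, and the conclusions follow. $\square$

REMARK 1. Theorem 4 is narrower in two respects than the wording of [10, Theorems 4 and 5], whose proofs are omitted there.

First, [10] allows any $\sigma\in(0,1)$ in Algorithm 1. For $\sigma>\frac12$, a full Newton step in (7) would require $\theta(z+d_N)<0$. Near $z^*$ we then have $\alpha\leqslant\rho$, and the new error is $(1-\alpha)e+o(\|e\|)$, which rules out superlinear convergence.

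Second, [10] lists $H_2(z^*)=0$ as a conclusion, although it introduces (A1)–(A5) only for zeros of $H$. We state it as a hypothesis. Example 2 shows that the formulas in (A1)–(A5) alone do not force an accumulation point of Algorithm 1 to be a zero.

## 5. Examples

In both examples $n=m=p=q=1$, $c(v)=v^2-1$, and points are written as $(x,u,v,w)$.

EXAMPLE 1. Let $f(x)=x$ and $g(x,v)=-x-v^2$. The minimizer $x=0$ of (1) gives the zero $z^*=(0,1,0,0)$, at which (A1)–(A4) hold. Here $G=\{(0,\xi):\xi\in\Re\}$ and $\eta^TM\eta=-2\xi^2$ on $G$. Thus (A5) fails, but (A5′) holds, and Theorem 3 gives local quadratic convergence.

EXAMPLE 2. Let $f(x)=-\frac14x^2-\frac{29}{5}x$, $g(x,v)=x+v^2$ and $z=(-4,3,0,0)$. The formulas in (A1)–(A5) hold at $z$, the quadratic form being $6\xi^2$ on $G=\{(0,\xi):\xi\in\Re\}$. However, $H_2(z)=(-\frac45,-2,0,0)^T$. The first two rows of $H_2'(z)$ are $(-\frac12,1,0,0)$ and $(\frac15,-\frac25,0,0)$. Hence $\nabla\theta(z)=0$ and the Newton equation has no solution. Algorithm 1 started at $z$ stays there forever.

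## 6. Conclusion

Under (A1)–(A5), the system of Qi, Wu and Zhou is smooth near its solution. Its linearization is, up to signs and inactive multipliers, the bordered Hessian of one Lagrangian. Their regularity and local convergence theorem therefore follows from the two formulas (4) and (6). The argument depends on strict complementarity. For results without it, see [11, 12].

## References

1. Clarke, F.H. 1983, *Optimization and Nonsmooth Analysis*, Wiley, New York.
2. De Luca, T., Facchinei, F. and Kanzow, C. 1996, A semismooth equation approach to the solution of nonlinear complementarity problems, *Math. Programming* 75, 407–439.
3. Fiacco, A.V. and McCormick, G.P. 1968, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York.
4. Gould, N.I.M. 1985, On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem, *Math. Programming* 32, 90–99.
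5. Hettich, R. and van Honstede, W. 1979, On quadratically convergent methods for semi-infinite programming, in: R. Hettich, ed., *Semi-Infinite Programming*, Lecture Notes in Control and Information Sciences 15, Springer, Berlin.
6. Jiang, H. 1999, Global convergence analysis of the generalized Newton and Gauss-Newton methods of the Fischer-Burmeister equation for the complementarity problem, *Math. Oper. Res.* 24, 529–543.
7. Li, D.H., Qi, L., Tam, J. and Wu, S.Y. 2004, A smoothing Newton method for semi-infinite programming, *J. Global Optimization* 30, 169–194.
8. Nocedal, J. and Wright, S.J. 2006, *Numerical Optimization*, 2nd ed., Springer, New York.
9. Qi, L. and Sun, J. 1993, A nonsmooth version of Newton's method, *Math. Programming* 58, 353–367.
10. Qi, L., Wu, S.Y. and Zhou, G. 2003, Semismooth Newton methods for solving semi-infinite programming problems, *J. Global Optimization* 27, 215–232.
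11. Stein, O. and Tezel, A. 2008, The semismooth approach for semi-infinite programming under the Reduction Ansatz, *J. Global Optimization* 41, 245–266.
12. Stein, O. and Tezel, A. 2009, The semismooth approach for semi-infinite programming without strict complementarity, *SIAM J. Optimization* 20, 1052–1072.
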